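# Proximal algorithms with renewed anchors for nonmonotone mixed equilibrium problems having a Minty solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Zhang proved strong convergence of a Halpern-type proximal algorithm for monotone mixed equilibrium problems in Hilbert spaces. We replace monotonicity by the existence of a Minty solution and a closedness condition in the norm topology. No weak continuity is needed. The proximal subproblems are assumed solvable, and the fixed anchor is replaced by a stored iterate, chosen by an explicit farthest-point rule.

Under the parameter conditions of Song and Zhang, if infinitely many iterates are stored, however sparsely, they converge strongly to a solution. If every solution is a Minty solution, the whole sequence converges to the solution nearest to the starting point. With self-adaptive weights, the whole sequence converges to a solution without this extra assumption, and the step sizes need only have a divergent sum, which is also necessary.

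Renewing the anchor is unavoidable. We construct a Lipschitz variational inequality whose only solution is a Minty solution and for which, with step sizes at most one, finitely many anchors fail for every choice of weights, unless the solution is already among the anchors or is the starting point.

**MSC:** 47J25; 47J20; 49J40; 65K15; 90C33

**Keywords:** mixed equilibrium problem; proximal algorithm; Halpern iteration; Minty solution; nonmonotone variational inequality

## 1 Introduction

In what follows, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\mathbb N=\{0,1,2,\dots\}$. We are given a bifunction $F:K\times K\to\mathbb R$ and a function $\varphi:K\to\mathbb R\cup\{+\infty\}$ with nonempty domain $D=\{\varphi<+\infty\}$. Put
$$G(x,y)=F(x,y)+\varphi(y)-\varphi(x),\qquad x\in D,\ y\in K.$$
The *mixed equilibrium problem* (MEP) is to
$$\text{find } x\in D \text{ such that } G(x,y)\ge0\quad\text{for all } y\in D. \tag{1.1}$$
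Its solution set is denoted by $S$. The set of *Minty solutions* is
$$S_M=\{p\in D:\ G(y,p)\le0\text{ for all }y\in D\}.$$

Problem (1.1) is the classical equilibrium problem when $\varphi\equiv0$, and the minimization of $\varphi$ when $F\equiv0$. For $F(x,y)=\langle Tx,y-x\rangle$ with $T:K\to H$, it is a generalized variational inequality problem (GVIP). If also $\varphi\equiv0$, it is the usual variational inequality problem (VIP).

A *proximal step* from $x_n$ with step size $r_n>0$ produces a point $u_n\in D$ such that
$$G(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all } y\in D. \tag{1.2}$$
Song and Zhang [1] studied this step under the following assumptions.

**Condition 1.1** The function $\varphi$ is convex and lower semicontinuous, and for all $x,y,z\in K$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
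- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Their main theorem [1, Theorem 3.1] concerns the Halpern-type [2] update $x_{n+1}=\alpha_nu+(1-\alpha_n)u_n$ with a fixed anchor $u\in K$. It gives strong convergence to the projection $P_Su$ when Condition 1.1 holds, $S\neq\emptyset$, and
$$\text{(C1) } \alpha_n\to0,\qquad \text{(C2) } \sum_n\alpha_n=\infty,\qquad \text{(C3) } \liminf_n r_n>0 .$$

Wang and Cui [3] proved a similar result for maximal monotone operators. Iusem and Sosa [4] studied the proximal method for *pseudomonotone* problems, in which $G(x,y)\ge0$ implies $G(y,x)\le0$. Khatibzadeh and Mohebbi [5] proved strong convergence of its Halpern version, under assumptions that in Hilbert space include weak upper semicontinuity of $F(\cdot,y)$. Adaptive weights with a fixed anchor were analyzed for nonexpansive mappings by He, Xu, Dong and Mei [6]. Haugazeau-type methods [7] also converge strongly, provided that their weak cluster points can be shown to be solutions.

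For problems that merely have a Minty solution, the closest results known to us use projections onto a nested sequence of sets, as in the shrinking projection method of Takahashi, Takeuchi and Kubota [8]. Ye and He [9] treated variational inequalities in finite dimension in this way. Strodiot, Vuong and Nguyen [10] treated equilibrium problems in Hilbert space under a weak continuity assumption. Nestedness forces strong convergence in the shrinking projection method, but each iteration requires a projection onto a set with a growing number of constraints. For quasimonotone variational inequalities, Liu and Yang [11] obtained weak convergence without such projections, under hypotheses that include a Minty solution and weak continuity.

Our aim is to extend the theorem of [1] to nonmonotone problems while keeping its two-point update and its parameter conditions. Condition 1.1 is replaced by $S_M\neq\emptyset$ and the following closedness property.

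**Condition 1.2** If $z_k\in D$, $z_k\to z$ in norm, and $\limsup_kG(z_k,y)\ge0$ for every $y\in D$, then $z\in S$.

This holds under Condition 1.1. It also holds whenever $\varphi$ is lower semicontinuous and each $F(\cdot,y)$ is upper semicontinuous in norm (Lemma 2.2).

Fix a set $N\subset\mathbb N$ with $0\in N$. The iterates $x_j$ with $j\in N$ are stored, each with a number $c_j$. Once $u_n$ is known, we select the anchor $a_n$ by
$$j_n\in\operatorname*{argmax}_{j\in N,\ j\le n}\big\{c_j+\|u_n-x_j\|^2\big\},\qquad a_n=x_{j_n}, \tag{1.3}$$
and we write
$$\sigma_n=\|u_n-a_n\|^2,\qquad \rho_n=c_{j_n}+\sigma_n .$$
The selection costs one distance evaluation per stored point. Since $N$ may be arbitrarily sparse, the number of stored points may grow arbitrarily slowly.

**Algorithm 1** Let $x_0=u\in K$, $c_0=0$, and let $\alpha_n\in(0,1)$ and $r_n>0$ be prescribed. Find $u_n$ from (1.2) and $a_n$ from (1.3), and set
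$$\begin{cases}x_{n+1}=\alpha_na_n+(1-\alpha_n)u_n,\\ c_{n+1}=\alpha_nc_{j_n}+(1-\alpha_n)\big(c_n+\|x_n-u_n\|^2\big)+\alpha_n(1-\alpha_n)\sigma_n.\end{cases} \tag{1.4}$$

For $N=\{0\}$ this is the algorithm of [1] started at $u$. Now let $N$ be infinite, and assume Condition 1.2, $S_M\ne\emptyset$ and (C1)–(C3). We prove that the stored iterates converge strongly to a solution. If $S\subset S_M$, the whole sequence converges to the solution nearest to $u$. Condition (C3) can also be weakened.

**Algorithm 2** Let $x_0=u\in K$, $c_0=0$, $r_n>0$ and $\gamma_n=(r_0+\dots+r_n)^{-1}$. Find $u_n$ from (1.2) and $a_n$ from (1.3), and set
$$\begin{cases}\alpha_n=\dfrac{\max\{0,\rho_n-c_n-\gamma_n\}}{2\sigma_n}\quad(\alpha_n=0\text{ if }\sigma_n=0),\\[2mm] x_{n+1}=\alpha_na_n+(1-\alpha_n)u_n,\\ c_{n+1}=c_n+\alpha_n\gamma_n+\alpha_n^2\sigma_n.\end{cases} \tag{1.5}$$

For infinite $N$, under Condition 1.2 and $S_M\neq\emptyset$, we prove that this whole sequence converges strongly to a solution as soon as $\sum_nr_n=\infty$.

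Both results apply to every sequence generated by the algorithms, whichever solutions of (1.2) and maximizers in (1.3) are chosen. Solvability of (1.2) is a separate question, for which Lemma 2.3 gives a sufficient condition.

Two ingredients are borrowed. Rule (1.3) is a weighted form of the farthest-point iteration of Bădoiu and Clarkson [12] for smallest enclosing balls. The numbers $c_n$ come from averaging quadratics of equal curvature, as in Drusvyatskiy, Fazel and Roy [13]. They play the role that $\|x_n-u\|^2$ plays in [7, 8].

Section 2 collects the lemmas, and Sections 3 and 4 treat the two algorithms. Section 5 shows that finitely many anchors do not suffice. Section 6 contains consequences and remarks.

## 2 Preliminaries and basic results

We use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{2.1}$$
Expanding the inner product shows that (1.2) is equivalent to
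$$\|u_n-y\|^2\le\|x_n-y\|^2-\|x_n-u_n\|^2+2r_nG(u_n,y)\quad\text{for all }y\in D. \tag{2.2}$$

The first three lemmas are standard. We begin with a local form of Minty's lemma.

**Lemma 2.1** *Let $\varphi$ be convex and lower semicontinuous, and let $F$ satisfy (A1), (A3) and (A4). Let $z\in D$. Suppose that for each $y\in D$ we have $G(z+t(y-z),z)\le0$ for all small $t>0$. Then $z\in S$.*

*Proof* Put $y_t=z+t(y-z)$. For small $t>0$,
$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,z)\le tG(y_t,y).$$
Divide by $t$ and let $t\downarrow0$. By (A3) and the lower semicontinuity of $\varphi$, we get $G(z,y)\ge0$. $\square$

**Lemma 2.2**

1. *Condition 1.2 holds if $\varphi$ is lower semicontinuous and each $F(\cdot,y)$ is upper semicontinuous in norm.*
2. *Under Condition 1.1, we have $S=S_M$, and Condition 1.2 holds even for weakly convergent sequences.*

*Proof* Let $z_k$ and $z$ be as in Condition 1.2, so that $z\in K$. In case 1,
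$$0\le\limsup_kG(z_k,y)\le F(z,y)+\varphi(y)-\varphi(z)\qquad(y\in D).$$
Hence $z\in D$ and $z\in S$.

In case 2, (A2) gives $S\subset S_M$, and Lemma 2.1 gives the reverse inclusion. Suppose that $z_k\rightharpoonup z$. For $y\in D$ the function $G(y,\cdot)$ is weakly lower semicontinuous, so
$$G(y,z)\le\liminf_kG(y,z_k)\le-\limsup_kG(z_k,y)\le0.$$
Thus $z\in S_M=S$. $\square$

**Lemma 2.3** (cf. [4]) *Let $\varphi$ be convex and lower semicontinuous. Let $F$ satisfy (A1), (A3), (A4) and, for some $\theta\ge0$,*
$$F(x,y)+F(y,x)\le\theta\|x-y\|^2\qquad(x,y\in K). \tag{2.3}$$
*If $r_n\theta<1$, then (1.2) has exactly one solution.*

*Proof* Under Condition 1.1, the proximal step exists and is unique for every center in $H$ and every positive step size [1, Lemma 2.2]. The bifunction $F(x,y)+\theta\langle x,y-x\rangle$ satisfies (A1)–(A4). Its proximal step with center $x_n/(1-r_n\theta)$ and step size $r_n/(1-r_n\theta)$ is exactly (1.2). $\square$

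The next lemma explains the numbers $c_n$.

**Lemma 2.4** *Let $x_0=u$ and $c_0=0$. Let $u_n\in H$, $0\le j_n\le n$, $\alpha_n\in[0,1]$ and $e_n\ge0$, and suppose that*
$$\begin{aligned}x_{n+1}&=\alpha_nx_{j_n}+(1-\alpha_n)u_n,\\ c_{n+1}&=\alpha_nc_{j_n}+(1-\alpha_n)(c_n+e_n)+\alpha_n(1-\alpha_n)\|u_n-x_{j_n}\|^2.\end{aligned} \tag{2.4}$$
*Then $c_n\ge0$. If $p\in H$ satisfies $\|u_k-p\|^2\le\|x_k-p\|^2-e_k$ for all $k<n$, then*
$$\|x_n-p\|^2+c_n\le\|u-p\|^2. \tag{2.5}$$

*Proof* Nonnegativity follows by induction. Put $E_k=\|x_k-p\|^2+c_k$. For $k<n$, (2.1) gives
$$E_{k+1}=\alpha_kE_{j_k}+(1-\alpha_k)\big(\|u_k-p\|^2+c_k+e_k\big)\le\alpha_kE_{j_k}+(1-\alpha_k)E_k.$$
Since $E_0=\|u-p\|^2$, induction yields (2.5). $\square$

**Lemma 2.5** *Assume Condition 1.2. Let $u_n$ satisfy (1.2), and let $x_{n+1}=\alpha_na_n+(1-\alpha_n)u_n$, where $\alpha_n\in[0,1]$ and $\{a_n\}$ is bounded. If $u_n\to\bar x\notin S$, then there are $y\in D$ and $\delta,C>0$ such that, for all large $n$,*
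$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\delta r_n+C\alpha_n. \tag{2.6}$$

*Proof* By Condition 1.2, there are $y\in D$ and $\delta>0$ with $2G(u_n,y)\le-\delta$ for large $n$. Combine (2.2) with
$$\|x_{n+1}-y\|^2\le\|u_n-y\|^2+\alpha_n\|a_n-y\|^2. \qquad\square$$

## 3 Strong convergence of Algorithm 1

The following theorem assumes no monotonicity, convexity or weak continuity of $F$ or $\varphi$.

**Theorem 3.1** *Assume Condition 1.2 and $S_M\ne\emptyset$. Let $N$ be infinite, and let $\{x_n\}$ and $\{u_n\}$ be generated by Algorithm 1. Suppose that (C1), (C2) and at least one of the following conditions hold:*

- *(C3a) $\displaystyle\sup_n\alpha_n/r_n^2<\infty$;*
- *(C3b) $N=\mathbb N$ and $\displaystyle\sup_n\frac{r_0+\dots+r_n}{\alpha_0+\dots+\alpha_n}=\infty$.*

*Then:*

1. *The stored iterates $\{x_j\}_{j\in N}$ converge strongly to a point $\bar x\in S$, and*
$$\|\bar x-p\|^2+\|\bar x-u\|^2\le\|u-p\|^2\quad\text{for all }p\in S_M. \tag{3.1}$$
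*In particular, the whole sequence converges when $N=\mathbb N$.*
2. *If $S\subset S_M$, then the whole sequences $\{x_n\}$ and $\{u_n\}$ converge strongly to $\bar x$, which is the unique point of $S$ nearest to $u$.*

Note that (C3) implies (C3a).

*Proof* Put $e_n=\|x_n-u_n\|^2$. By (2.2) and Lemma 2.4, inequality (2.5) holds for every $p\in S_M$ and every $n$. Hence $\{x_n\}$, $\{u_n\}$, $\{\sigma_n\}$ and $\{c_n\}$ are bounded. Let $\ell=\liminf_nc_n$.

*Step 1. Choice of a subsequence.* The recursion for $c_n$ can be written as
$$c_{n+1}=(1-\alpha_n)c_n+\alpha_nb_n,\qquad b_n=\rho_n-\alpha_n\sigma_n+\frac{1-\alpha_n}{\alpha_n}e_n .$$
We claim that $\liminf_nb_n\le\ell$. Otherwise there are $\varepsilon>0$ and $m$ with $b_n\ge\ell+\varepsilon$ for $n\ge m$. Then
$$c_n-\ell-\varepsilon\ge(c_m-\ell-\varepsilon)\prod_{k=m}^{n-1}(1-\alpha_k).$$
The right side tends to zero by (C2), which contradicts the definition of $\ell$.

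Choose $n_k\to\infty$ with $\limsup_kb_{n_k}\le\ell$. By (C1), $\alpha_n\sigma_n\to0$. By (1.3), $\rho_n\ge c_j+\|u_n-x_j\|^2$ whenever $j\in N$ and $j\le n$. Therefore
$$\limsup_{k\to\infty}\Big(\|u_{n_k}-x_j\|^2+\frac{1-\alpha_{n_k}}{\alpha_{n_k}}e_{n_k}\Big)\le\ell-c_j\quad\text{for every }j\in N. \tag{3.2}$$
The same subsequence serves for all $j$.

*Step 2. The stored iterates converge.* By (3.2), $c_j\le\ell$ for $j\in N$. Since $N$ is infinite and $\ell=\liminf_nc_n$, it follows that $c_j\to\ell$ as $j\to\infty$ in $N$. For each $j\in N$, (3.2) gives
$$\limsup_{k,l\to\infty}\|u_{n_k}-u_{n_l}\|\le2\sqrt{\ell-c_j}.$$
Thus $\{u_{n_k}\}$ is a Cauchy sequence. Call its limit $\bar x$. From (3.2) we also obtain
$$\frac{e_{n_k}}{\alpha_{n_k}}\to0,\qquad \|\bar x-x_j\|^2\le\ell-c_j\quad(j\in N). \tag{3.3}$$
Hence $x_j\to\bar x$ along $N$. Taking $j=0$ gives
$$\|\bar x-u\|^2\le\ell. \tag{3.4}$$
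Passing to the limit along $N$ in (2.5) and using (3.4) proves (3.1).

*Step 3. The limit is a solution.* Suppose that (C3a) holds. By (3.3),
$$\frac{\|x_{n_k}-u_{n_k}\|^2}{r_{n_k}^2}=\frac{e_{n_k}}{\alpha_{n_k}}\cdot\frac{\alpha_{n_k}}{r_{n_k}^2}\to0.$$
Then (1.2) gives $\liminf_kG(u_{n_k},y)\ge0$ for every $y\in D$. So $\bar x\in S$ by Condition 1.2.

Suppose instead that (C3b) holds. Then $x_n\to\bar x$. Since $x_{n+1}-u_n=\alpha_n(a_n-u_n)\to0$, also $u_n\to\bar x$. If $\bar x\notin S$, summing (2.6) from a large index $m$ gives
$$\delta\sum_{k=m}^nr_k\le\|x_m-y\|^2+C\sum_{k=m}^n\alpha_k\qquad(n\ge m).$$
This contradicts (C3b), and part 1 is proved.

*Step 4. The whole sequence.* If $S\subset S_M$, we may take $p=\bar x$ in (2.5). By (3.4),
$$\limsup_n\|x_n-\bar x\|^2\le\|u-\bar x\|^2-\ell\le0.$$
Moreover, $\|u_n-\bar x\|\le\|x_n-\bar x\|$ by (2.2). Finally, (3.1) shows that every other point of $S$ is strictly farther from $u$ than $\bar x$. $\square$

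For monotone problems, Step 1 alone suffices, and $N$ need not be infinite.

**Corollary 3.2** *Assume Condition 1.1, $S\ne\emptyset$ and (C1)–(C3). For every set $N$ containing $0$, finite or infinite, Algorithm 1 is well defined and $x_n\to P_Su$ strongly.*

*Proof* The steps exist by Lemma 2.3, and $S=S_M$ by Lemma 2.2. Step 1 above did not use that $N$ is infinite. Inequality (3.2) with $j=0$ shows that $e_{n_k}/\alpha_{n_k}$ is bounded. Hence $(x_{n_k}-u_{n_k})/r_{n_k}\to0$.

Let $z$ be a weak cluster point of $\{u_{n_k}\}$. Then $z\in S$ by (1.2) and Lemma 2.2, and $\|z-u\|^2\le\ell$ by (3.2). Now (2.5) with $p=z$ gives $x_n\to z$. It also gives $\ell\le\|u-p\|^2$ for every $p\in S$, so $z=P_Su$. $\square$

The case $N=\{0\}$ recovers [1, Theorem 3.1]. The arbitrary starting point allowed there does not affect the limit, because the monotone proximal step is nonexpansive and $\prod_n(1-\alpha_n)=0$.

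## 4 Strong convergence of Algorithm 2

We first isolate the part of the argument that does not depend on how $u_n$ is produced.

**Proposition 4.1** *Let $N$ be infinite, and let $\gamma_n\ge0$ with $\gamma_n\to0$. Starting from $x_0=u$ and $c_0=0$, apply (1.3) and (1.5) with arbitrary points $u_n\in K$. Then $\alpha_n\in[0,\frac12]$, and $\{c_n\}$ is nondecreasing with a limit $c\in[0,\infty]$. Moreover:*

1. *If $c<\infty$, then $\{x_n\}$ and $\{u_n\}$ converge strongly to a common point $\bar x$, and $\sum_n\alpha_n\gamma_n<\infty$.*
2. *If $p\in H$ satisfies $\|u_k-p\|\le\|x_k-p\|$ for $k<n$, then (2.5) holds. If it does so for all $k$, then $c\le\|u-p\|^2$ and*
$$\|\bar x-p\|^2+\|\bar x-u\|^2\le\|u-p\|^2.$$

*Proof* By (1.5), $\alpha_n\ge0$ and $c_{n+1}\ge c_n$. Hence $c_{j_n}\le c_n$, so $\rho_n-c_n\le\sigma_n$ and $\alpha_n\le\frac12$. In all cases
$$\rho_n\le c_n+\gamma_n+2\alpha_n\sigma_n, \tag{4.1}$$
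with equality when $\alpha_n>0$.

Suppose that $c<\infty$. Then $\sum_n(\alpha_n\gamma_n+\alpha_n^2\sigma_n)=c$. By (4.1),
$$\sigma_n\le\rho_n\le c+\gamma_n+2\sqrt{c\,\sigma_n},$$
so $\{\sigma_n\}$ is bounded. It follows that $\alpha_n\sigma_n=(\alpha_n^2\sigma_n)^{1/2}\sigma_n^{1/2}\to0$. Thus (4.1) gives $\limsup_n\rho_n\le c$, and (1.3) yields
$$\limsup_n\|u_n-x_j\|^2\le c-c_j\qquad(j\in N). \tag{4.2}$$
The right side tends to zero along $N$, so $\{u_n\}$ is a Cauchy sequence. Since $\|x_{n+1}-u_n\|^2=\alpha_n^2\sigma_n\to0$, part 1 follows.

The equality case of (4.1) shows that
$$c_{n+1}=c_n+\alpha_n(\rho_n-c_n)-\alpha_n^2\sigma_n,$$
and this is trivially true when $\alpha_n=0$. It is the recursion (2.4) with $e_n=0$, so Lemma 2.4 gives (2.5). If (2.5) holds for all $n$, then $c<\infty$ and $\|\bar x-p\|^2+c\le\|u-p\|^2$. Finally, (4.2) with $j=0$ gives $\|\bar x-u\|^2\le c$. $\square$

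**Theorem 4.2** *Assume Condition 1.2. Let $N$ be infinite, let $\sum_nr_n=\infty$, and let $\{x_n\}$ and $\{u_n\}$ be generated by Algorithm 2.*

1. *If $\{c_n\}$ is bounded, then $\{x_n\}$ and $\{u_n\}$ converge strongly to a point $\bar x\in S$.*
2. *If $S_M\neq\emptyset$, then $c_n\le\operatorname{dist}(u,S_M)^2$. Hence part 1 applies, and (3.1) holds. If also $S\subset S_M$, then $\bar x$ is the unique point of $S$ nearest to $u$.*
3. *For every positive sequence with $\sum_nr_n<\infty$ instead, convergence to a solution fails for some solvable problem on the real line satisfying Condition 1.1 and some $u$.*

*Proof* If $\{c_n\}$ is bounded, Proposition 4.1 gives a common strong limit $\bar x$ and $\sum_n\alpha_n\gamma_n<\infty$. Suppose that $\bar x\notin S$. Multiplying (2.6) by $\gamma_n$ and using $\gamma_{n+1}\le\gamma_n$, we obtain, for large $n$,
$$\gamma_{n+1}\|x_{n+1}-y\|^2\le\gamma_n\|x_n-y\|^2-\delta\gamma_nr_n+C\alpha_n\gamma_n.$$
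Hence $\sum_n\gamma_nr_n<\infty$. But $\sum_nr_n/(r_0+\dots+r_n)$ diverges by the Abel–Dini theorem. This proves part 1.

By (2.2), every $p\in S_M$ satisfies $\|u_n-p\|\le\|x_n-p\|$. So part 2 follows from Proposition 4.1.

For part 3, take $K=[0,\infty)$, $F\equiv0$, $\varphi(x)=x$ and $u=1+\sum_nr_n$. Then $S=\{0\}$ and $u_n=\max\{x_n-r_n,0\}$. Since each anchor is an earlier iterate, induction gives $x_n\ge u-\sum_{k<n}r_k\ge1$. $\square$

## 5 Necessity of infinitely many anchors

One might hope to keep the fixed anchor of [1] and choose better weights. The next theorem rules this out, even if the weights are chosen with full knowledge of the problem. Up to a positive factor, the operator is the gradient of the Rayleigh quotient of a Friedrichs model [14] without eigenvalues.

**Theorem 5.1** *There are a separable Hilbert space $H$, a closed convex cone $K\subset H$ and a $\frac14$-Lipschitz map $T:H\to H$ such that the VIP for $T$ on $K$ has the following properties.*

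1. *$S=S_M=\{0\}$, and (1.2) is uniquely solvable for $0<r_n\le1$.*
2. *Let $x_0\in K$, $a_n\in K$, $\alpha_n\in[0,1]$ and $r_n\in(0,1]$ be arbitrary. If $u_n$ solves (1.2) and $x_{n+1}=\alpha_na_n+(1-\alpha_n)u_n$, then*
$$\|x_n\|\ge\tfrac25\min\{\|x_0\|,\|a_0\|,\dots,\|a_{n-1}\|\}. \tag{5.1}$$

*In particular, suppose that $x_0\neq0$ and that the anchors come from a finite subset of $K\setminus\{0\}$, or from finitely many earlier iterates. Then the solution is not even a weak cluster point of $\{x_n\}$.*

*Proof* Let
$$H=\mathbb R\times L^2(-1,1),\qquad K=\{(\tau,y):\|y\|\le\tau/2\}.$$
Put $b(s)=(1-s^2)/8$ and $(My)(s)=sy(s)$, and define
$$Q(\tau,y)=\tfrac1{20}\big(\langle b,y\rangle,\ \tau b+My\big).$$
The operator $Q$ is self-adjoint. Since $\|b\|<\frac14$, we have $\|Q\|\le\frac1{16}$. Set $T0=0$ and
$$Tx=Qx-f(x)x,\qquad f(x)=\frac{\langle Qx,x\rangle}{\|x\|^2}\qquad(x\ne0).$$

*Step 1. Basic properties.* We have $\langle Tx,x\rangle=0$ and $\|Tx\|\le\|Qx\|$. At $x\ne0$, the derivative of $T$ is
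$$h\mapsto Qh-f(x)h-\frac{2\langle Tx,h\rangle}{\|x\|^2}\,x,$$
whose norm is at most $4\|Q\|\le\frac14$. Since $T$ is continuous at $0$, it is $\frac14$-Lipschitz.

For $r\le1$, the map $z\mapsto P_K(x-rTz)$ is therefore a contraction, and its fixed point is the unique proximal step from $x$. Also $0\in S\cap S_M$, and $S_M\subset S$ by Lemma 2.1.

*Step 2. There is no other solution.* By homogeneity, a nonzero solution may be taken in the form $x=(1,y)$. Then $-Tx$ is normal to $K$ at $x$. This means that
$$-20\,Tx=\mu\big(-\tfrac14,\,y\big)$$
for some $\mu\ge0$, with $\mu=0$ if $\|y\|<\frac12$. Writing $\lambda=20f(x)$ and $\nu=\lambda-\mu$, we obtain
$$\langle b,y\rangle-\lambda=\mu/4,\qquad(\nu-s)\,y(s)=b(s)\quad\text{for almost every } s.$$

If $|\nu|<1$, then $b(\nu)\ne0$, so $y\notin L^2$. If $|\nu|\ge1$, then
$$|y(s)|\le\frac{1-s^2}{8(1-|s|)}\le\frac14,$$
so $\|y\|\le\sqrt2/4<\frac12$. Hence $\mu=0$ and $|\nu|=|\langle b,y\rangle|<1$, again a contradiction. This proves part 1.

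*Step 3. Proximal steps do not decrease an equivalent norm.* Define
$$[x,x']=\langle x-Qx,x'\rangle,\qquad |x|_Q=[x,x]^{1/2}.$$
Then $\frac{15}{16}\|x\|^2\le|x|_Q^2\le\frac{17}{16}\|x\|^2$.

Let $z$ be the proximal step from $x\in K$ with $r\le1$, and put $w=x-z$. Then
$$\langle rTz-w,q-z\rangle\ge0\qquad(q\in K).$$
Taking $q=0$ and $q=2z$ gives $\langle w,z\rangle=0$. Taking $q=x$ then gives $r\langle Qz,w\rangle\ge\|w\|^2$. Consequently,
$$|x|_Q^2-|z|_Q^2=-2\langle Qz,w\rangle+|w|_Q^2\le\Big(\frac{17}{16}-\frac2r\Big)\|w\|^2\le0.$$

*Step 4. The anchoring step.* Let $a,z\in K$ have first coordinates $\tau,\tau'$. Then $\langle a,z\rangle\ge\frac34\tau\tau'\ge\frac35\|a\|\|z\|$. Hence
$$[a,z]\ge\big(\tfrac35-\tfrac1{16}\big)\|a\|\|z\|\ge\tfrac12|a|_Q|z|_Q.$$
For $z\ne0$ and $\alpha\in[0,1]$, the Cauchy–Schwarz inequality gives
$$|\alpha a+(1-\alpha)z|_Q\ge\frac{[\alpha a+(1-\alpha)z,\,z]}{|z|_Q}\ge\min\big\{\tfrac12|a|_Q,\ |z|_Q\big\}.$$
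The resulting bound is trivial for $z=0$. Together with Step 3, it yields
$$|x_{n+1}|_Q\ge\min\big\{\tfrac12|a_n|_Q,\ |x_n|_Q\big\}.$$
Since $\frac12\sqrt{15/17}>\frac25$, induction proves (5.1).

If $x_0\ne0$ and the anchors are earlier iterates, then (5.1) shows inductively that no iterate vanishes. So in both cases of the last assertion, $\inf_n\|x_n\|>0$. The first coordinate of $x_n$ is at least $2\|x_n\|/\sqrt5$, so no subsequence converges weakly to $0$. $\square$

This problem satisfies Condition 1.2 by Lemma 2.2. Take $r_n\equiv1$, $u\ne0$, and weights satisfying (C1) and (C2). By Theorems 3.1 and 5.1, Algorithm 1 converges to the solution **if and only if** $N$ is infinite. The same holds for Algorithm 2.

## 6 Deduced results and some remarks

We first record a nonmonotone class in which the proximal steps are guaranteed to exist.

**Theorem 6.1** *Let $\varphi$ be convex and lower semicontinuous. Let $F$ satisfy (A1), (A4) and (2.3), with each $F(\cdot,y)$ upper semicontinuous in norm. Assume that $S_M\ne\emptyset$, that $N$ is infinite, and that $r_n\theta<1$ for all $n$. Then both algorithms are well defined, and the conclusions of Theorem 3.1 and of parts 1 and 2 of Theorem 4.2 hold under their respective parameter conditions.*

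*In particular, this covers every GVIP with such a function $\varphi$, an $L$-Lipschitz map $T$ and a Minty solution, provided that $r_nL<1$.*

*Proof* Apply Lemmas 2.2 and 2.3. For the GVIP, (2.3) holds with $\theta=L$. $\square$

For a merely continuous map $T$, the proximal step can be replaced by Tseng's explicit step [15].

**Theorem 6.2** *Let $T:K\to H$ be norm continuous, and suppose that the VIP has a Minty solution. Let $N$ be infinite, $x_0=u\in K$ and $c_0=0$. Put $y_n(r)=P_K(x_n-rTx_n)$, and let $r_n$ be the largest $r\in\{1,\frac12,\frac14,\dots\}$ such that*
$$r\|Ty_n(r)-Tx_n\|\le\tfrac12\|y_n(r)-x_n\|.$$
*Set*
$$y_n=y_n(r_n),\qquad u_n=P_K\big(y_n-r_n(Ty_n-Tx_n)\big),$$
*and update by (1.3) and (1.5) with $\gamma_n=0$. Then the method is well defined, and $\{x_n\}$ converges strongly to a solution satisfying (3.1).*

*Proof* We use the fact that $r\mapsto\|y_n(r)-x_n\|/r$ is nonincreasing [16]. If $y_n(1)=x_n$, then $r_n=1$. Otherwise this quotient is bounded away from zero on $(0,1]$, while $Ty_n(r)\to Tx_n$ as $r\downarrow0$. So $r_n$ exists.

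Let $p\in S_M$ and $w_n=y_n-r_n(Ty_n-Tx_n)$. Adding the inequalities
$$\langle x_n-r_nTx_n-y_n,p-y_n\rangle\le0,\qquad r_n\langle Ty_n,p-y_n\rangle\le0$$
gives $\langle x_n-w_n,p-y_n\rangle\le0$. Therefore
$$\begin{aligned}\|u_n-p\|^2\le\|w_n-p\|^2&\le\|x_n-p\|^2+\|w_n-y_n\|^2-\|x_n-y_n\|^2\\&\le\|x_n-p\|^2-\tfrac34\|x_n-y_n\|^2.\end{aligned}$$
By Proposition 4.1, $x_n$ and $u_n$ converge to a point $\bar x$ satisfying (3.1). The last display then gives $x_n-y_n\to0$.

If $r_n=1$, then $y_n(1)=y_n$. If $r_n<1$, put $\tilde y_n=y_n(2r_n)$. Then $\|\tilde y_n-x_n\|\le2\|y_n-x_n\|$, and since $2r_n$ was rejected,
$$\|y_n(1)-x_n\|\le\frac{\|\tilde y_n-x_n\|}{2r_n}<2\|T\tilde y_n-Tx_n\|.$$
Continuity of $T$ at $\bar x$ now gives $y_n(1)-x_n\to0$. Thus $\bar x=P_K(\bar x-T\bar x)$, that is, $\bar x\in S$. $\square$

For quasimonotone problems with bounded iterates, even the Minty solution can be dispensed with. The argument adapts an alternative due to Aussel and Hadjisavvas [17].

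**Theorem 6.3** *Let $\varphi$ be convex and lower semicontinuous. Let $F$ satisfy (A1) and (A4), with each $F(\cdot,y)$ upper semicontinuous in norm. Assume that $G(x,y)>0$ implies $G(y,x)\le0$ for $x,y\in D$.*

*Let $\{x_n\}$ and $\{u_n\}$ be generated by Algorithm 2, with $N$ infinite and $\sum_nr_n=\infty$. Suppose that $\{u_n\}$ is bounded, as it is when $K$ is bounded. Then $\{x_n\}$ converges strongly to a solution, or else*
$$c_n>\max_{k<n}\|u_k-u\|^2\quad\text{for some }n\ge1. \tag{6.1}$$
*In the latter case, there are a nonempty set $I\subset\{0,\dots,n-1\}$ and a point $z\in\operatorname{conv}\{u_k:k\in I\}$ such that*
$$\|u_k-z\|>\|x_k-z\|\qquad(k\in I), \tag{6.2}$$
*and every such $z$ is an exact solution.*

*Proof* If (6.1) never occurs, then $\{c_n\}$ is bounded and Theorem 4.2 applies.

Suppose that (6.1) holds, and put $H_k=\{p:\|u_k-p\|\le\|x_k-p\|\}$. If no pair $I,z$ satisfies (6.2), then $\operatorname{conv}\{u_k:k\in I\}\subset\bigcup_{k\in I}H_k$ for every $I$. The sets $H_k$ are closed. By the Knaster–Kuratowski–Mazurkiewicz lemma, some $p\in\operatorname{conv}\{u_k:k<n\}$ lies in all $H_k$ with $k<n$. Proposition 4.1 then gives
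$$c_n\le\|u-p\|^2\le\max_{k<n}\|u-u_k\|^2,$$
contrary to (6.1).

Now let $I$ and $z$ satisfy (6.2). Then $z\in D$, and (2.2) gives $G(u_k,z)>0$ for $k\in I$. By lower semicontinuity, $G(u_k,z')>0$ for all $k\in I$ and all $z'\in D$ near $z$. Hence $G(z',u_k)\le0$ for $k\in I$, and convexity gives $G(z',z)\le0$. Lemma 2.1 shows that $z\in S$. $\square$

For each $I$, (6.2) is a system of linear inequalities in the barycentric coordinates of $z$. Thus, if the pairs $(x_k,u_k)$ are retained, a solution in case (6.1) is obtained from finitely many linear feasibility problems.

**Remark 6.4**

(1) Theorem 4.2 also covers weak Minty solutions, as studied for the proximal point method in [18]. Let $K=H$, $\varphi\equiv0$, and let $T$ be continuous. Suppose that $\langle Tz,z-p\rangle\ge-\kappa\|Tz\|^2$ for all $z$, where $\kappa>0$, and that the proximal steps exist with $r_n\ge2\kappa$. Then
$$\|u_n-p\|^2\le\|x_n-p\|^2-r_n(r_n-2\kappa)\|Tu_n\|^2.$$
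So $\{c_n\}$ is bounded, and Algorithm 2 with infinite $N$ converges strongly to a zero of $T$.

(2) Pseudomonotone problems satisfy $S\subset S_M$. In Hilbert space, Theorem 6.1 therefore gives the same limit as the Halpern theorem of [5]. It needs no weak upper semicontinuity, at the price of renewing the anchor.

(3) Theorem 5.1 shows that infinitely many anchors must be used in total. We do not know whether some rule that discards old anchors, and keeps only a bounded number at any one time, works for all problems covered by Theorem 6.1.
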